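\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{diag}

\title{Schubert Transversality:\\ When Weight Decay Builds a Flag in a Residual Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay aligns the layers of a plain deep linear network. For residual networks, it has been proposed that the subspaces of the blocks assemble into a single flag. We determine exactly when training produces this flag in linear residual networks with a trained embedding, a trained readout, and two-layer blocks of arbitrary widths. The main result concerns the landscape: for any smooth loss, every second-order critical point of the weight-decayed objective has globally minimal norm among all networks computing the same map, even when every block has exhausted its rank. The proof shows that second-order optimality forces certain Schubert varieties to meet transversally, and that a transversal intersection gives a lower bound on the norm of every competing network. We deduce an explicit criterion for the flag. With $L\ge2$ blocks of width $r$, the blocks share one subspace if and only if the singular values of the learned map satisfy $s_r\ge s_{r+1}^{L+1}$. For almost every other spectrum the blocks meet at oblique angles, so the trained network does not decouple into singular modes. We also compute the minimal norm for all widths and depths, and extend the description of minimizers to ReLU blocks with a linear target.
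\end{abstract}

\section{Introduction}

Much of the theory of alignment rests on one picture. A trained deep linear network splits into independent scalar chains, one for each singular value of the map it computes, and adjacent layers share their singular vectors~\cite{saxe,ji}. Xiao, Sui and Ruan~\cite{xiao} proposed flag varieties as a general language for such alignment. They observed that nested pairs form the closed orbit among pairs of subspaces. They suggested that in a residual network, where all blocks act on one stream, these incidences extend to a flag across depth, which would let low-rank blocks share a basis. Whether training produces this flag was left open.

The question is hardest when the blocks are narrow, as in bottleneck blocks and low-rank adapters. A narrow block cannot serve all directions, so the blocks must divide the work. They could pile onto the strongest directions and form a flag, or take different singular directions, or do neither. We show that the first and third outcomes each occur on an open set of spectra, and that the second occurs only on a null set.

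Our results, for linear residual networks of any depth and any block widths, are the following.
\textbf{(1) Local optimality is global} (Theorem~\ref{thm:main}, Corollary~\ref{cor:flow}): from almost every initialization, gradient flow with weight decay converges to a network of minimal norm for the map it computes. Such networks are characterized by a transversality condition on a flag variety.
\textbf{(2) An exact flag criterion} (Theorem~\ref{thm:flag}): the blocks are nested if and only if the singular values of that map satisfy explicit gap inequalities. Otherwise they generically fail to commute.
\textbf{(3) The inductive bias} (Corollaries~\ref{cor:horn} and~\ref{cor:polygon}): the minimal norm is the value of a convex program, and has a closed form in deep networks.
A short final result (Proposition~\ref{prop:heads}) treats modules in parallel: in a standard model of linear attention, weight decay makes the heads exactly orthogonal.

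\section{Related Works}

\paragraph{Alignment in plain networks.}
Mode decoupling goes back to Saxe et al.~\cite{saxe}, and Ji and Telgarsky~\cite{ji} proved alignment under gradient descent. Lindsey and Menon~\cite{lindsey} derived the balancedness of minimal-norm factorizations from the Kempf--Ness theorem. There the factorizations of a full-rank map form one group orbit, and first-order optimality is sufficient. In our setting it is not (Section~\ref{sec:examples}).

\paragraph{Residual networks.}
Hardt and Ma~\cite{hardt} bounded the norm needed by linear residual networks and studied their landscape near the identity. Recent work treats their convergence rates~\cite{zhangpeyre} and the solutions selected by gradient noise~\cite{arditi}. Alignment between blocks has been observed in trained models~\cite{lipapyan,jeong}. The closest result is due to Boix-Adser\`a~\cite{boix}, who computed the minimal norm for our architecture when all blocks have full width. In that case the problem separates over singular values. We allow arbitrary widths, where it does not separate, and we treat all second-order critical points.

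\paragraph{Low-rank updates.}
The ranks of low-rank adapters~\cite{lora} add up across layers~\cite{zeng}. Their landscape has no spurious minima in the linearized regime, when the rank is large enough that the solutions are rank deficient~\cite{jang}. Our argument uses neither linearization nor spare rank.

\paragraph{Schubert calculus.}
Deriving spectral inequalities from intersections of Schubert varieties is the method of Hersch and Zwahlen, which led to the solution of Horn's problem~\cite{fulton,knutson}. Testing such intersections on tangent spaces is central to~\cite{belkale,ressayre}. Vergne and Walter~\cite{vergne} connect that test with the Hessian of a moment map at a facet of its image. For matrix products, see Klyachko~\cite{klyachko} and Kapovich, Leeb and Millson~\cite{klm}; our weighted volumes are Busemann functions in the sense of the latter. We borrow these ideas. To our knowledge, they have not been used to certify the critical points of a neural network.

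\section{Flag Varieties: The Geometry of the Residual Stream}

\subsection{Blocks and Alignment}

A network $\theta$ consists of an embedding $E\in\R^{D\times d}$, a readout $U\in\R^{c\times D}$, and $L$ blocks with weights $B_\ell\in\R^{D\times r_\ell}$ and $C_\ell\in\R^{r_\ell\times D}$. It computes
\begin{equation}
M=U\,T_L\cdots T_1E,\qquad T_\ell=I+A_\ell,\qquad A_\ell=B_\ell C_\ell .
\end{equation}
The widths $r_\ell\ge1$ are arbitrary. \emph{Throughout we assume $D>\min(c,d)$}; for example, the stream may be wider than the number of classes. Let $N(\theta)$ be half the sum of the squares of all weights. The training objective is
\begin{equation}
\cL(\theta)=\phi(M)+\lambda N(\theta),\qquad\lambda>0,
\end{equation}
where $\phi$ is any $C^2$ function. The data, and any smooth modules placed before $E$ or after $U$, are absorbed into $\phi$. A \emph{second-order critical point} has $\nabla\cL=0$ and $\nabla^2\cL\succeq0$.

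Let $\cR(M)$ be the minimum of $N$ over networks computing $M$. A network attaining it is \emph{minimal}. Write $s_1\ge s_2\ge\cdots$ for the singular values of $M$, padded with zeros. Let $q=\rank M$, and let $p$ be the number of $s_i>1$.

\begin{definition}[Alignment Across Depth]
Let $S_\ell=\col(A_\ell)$. The blocks \emph{form a flag} if $S_1,\dots,S_L$ are totally ordered by inclusion. They are \emph{oblique} if two of the $S_\ell$ have a principal angle strictly between $0$ and $\pi/2$, that is, if their orthogonal projectors do not commute.
\end{definition}

\subsection{The Embedding Flag}

Put $\mu=EE^\top$ and $V=\col(E)$. Let $\nu_1>\dots>\nu_m>0$ be the distinct nonzero eigenvalues of $\mu$, with eigenspaces $V_1,\dots,V_m$. Let $\gamma_1\ge\gamma_2\ge\cdots$ list the same eigenvalues with multiplicity, and let $V_+$ be the sum of the $V_a$ with $\nu_a>1$. The \emph{embedding flag} is
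\[
0=F_0\subset F_1\subset\dots\subset F_m=V,\qquad F_a=V_1\oplus\dots\oplus V_a .
\]

\begin{definition}[Graded Network]
A network is \emph{graded} if $U^\top U=\mu$ and, for every $\ell$,
\begin{equation}
C_\ell=B_\ell^\top,\qquad A_\ell=(\mu-I)P_{S_\ell},
\end{equation}
where $S_\ell$ is a $\mu$-invariant subspace of $V_+$ of dimension $\min(r_\ell,\dim V_+)$ and $P_{S_\ell}$ is its orthogonal projector.
\end{definition}

For a graded network, we use polar decompositions to identify the row and column spaces of $M$ with $V$, so that $E=U=\mu^{1/2}$. Every factor is then invertible on $V$ and preserves each $V_a$. Write $M=\bigoplus_aM_a$. If $\nu_a\le1$, then $M_a=\nu_aI$. Otherwise all singular values of $M_a$ are at least $\nu_a$. Hence $\dim V=q$ and $\dim V_+=p$.

\subsection{Schubert Conditions}

Fix a graded network. Let $X_\ell=T_\ell\cdots T_1E$, viewed as a map on $V$. The inputs that block $\ell$ ignores form the subspace
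\[
K_\ell=\ker(C_\ell X_{\ell-1})=X_{\ell-1}^{-1}(V\cap S_\ell^\perp).
\]
Let $\Sigma_{\ge t}$ and $\Sigma_{>t}$ be the spans of the right singular vectors of $M$ with singular values $\ge t$ and $>t$.

Each block defines a Schubert variety: the flags that meet $K_\ell$ in at least the dimensions that $F_\bullet$ does. The spaces $\Sigma_{\ge t}$ define one more. The cotangent space of the flag variety at $F_\bullet$ is $\mathfrak n=\bigoplus_{a<b}\Hom(V_b,V_a)\subset\operatorname{End}(V)$, and the conormal spaces of these Schubert varieties are
\begin{align}
\cN_\ell&=\{\alpha\in\mathfrak n:\ \operatorname{im}\alpha\subseteq K_\ell\subseteq\ker\alpha\},\qquad 1\le\ell\le L,\\
\cN_0&=\{\alpha\in\mathfrak n:\ \alpha\Sigma_{\ge t}\subseteq\Sigma_{>t}\text{ for all }t>0\}.
\end{align}
The proofs use only these formulas.

\begin{definition}[Transversality]
A graded network is \emph{transversal} if the sum $\cN_0+\cN_1+\dots+\cN_L$ is direct.
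\end{definition}

\section{Global Optimality from Transversality}

\begin{theorem}[Local Optimality Is Global]\label{thm:main}
For every depth and all block widths:
\begin{enumerate}
\item Every second-order critical point of $\cL$ is minimal.
\item A network is minimal if and only if it is graded and transversal.
\item The singular values of $E$, of $U$ and of each $A_\ell$ are the same in all minimal networks computing $M$. Blocks of equal width have equal singular values.
\end{enumerate}
Proof in Appendices~\ref{app:necessary} and~\ref{app:sufficient}.
\end{theorem}

\paragraph{Geometric interpretation.}
The eigenvalue $\nu_a$ is the marginal price, in weight norm, of log-volume on $V_a$. A linear relation among the $\cN_\ell$ is a way to rotate the blocks so that they supply more expensive volume and less cheap volume. It gives a direction of negative curvature. If there is no relation, the Schubert varieties meet transversally. They then continue to meet, over $\C$, when the $K_\ell$ are replaced by those of \emph{any} other network. Following the volumes of a flag in that intersection through the other network shows that it pays at least as much.

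\begin{corollary}[Training]\label{cor:flow}
Let $\phi$ be real-analytic and bounded below, as are the square and cross-entropy losses on any dataset. From Lebesgue-almost every initialization, gradient flow on $\cL$ converges to a minimal network.
\end{corollary}

\begin{proof}
The objective is coercive and analytic, so every trajectory converges to a critical point by \L{}ojasiewicz's theorem~\cite{absil}. The time-one map has an invertible derivative everywhere. A critical point with a negative Hessian eigenvalue is an unstable fixed point of this map. The initial points converging to such fixed points form a null set~\cite{lee}. Apply Theorem~\ref{thm:main}(1).
\end{proof}

\begin{corollary}[Representation Cost]\label{cor:horn}
With the minimum taken over Hermitian $q\times q$ matrices,
\[
\cR(M)=\min\Big\{\tr e^{H_0}+\sum_{\ell=1}^L\tr(e^{H_\ell}-I):\
\sum_{\ell=0}^LH_\ell=\diag(\log s_i)_{i\le q},\ \
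H_\ell\succeq0,\ \rank H_\ell\le r_\ell\ (\ell\ge1)\Big\}.
\]
Proof in Appendix~\ref{app:sufficient}.
\end{corollary}

The feasible ordered spectra form a convex polyhedron, cut out by Horn's inequalities~\cite{fulton,knutson}. Despite the rank constraints, this is therefore a convex program in the spectra. Its value does not depend on the order of the blocks.

\section{Subspace Alignment Across Depth}

By Corollary~\ref{cor:flow}, statements about minimal networks describe the outcome of training.

\subsection{When the Flag Forms}

Let $w_i=1+\#\{\ell:r_\ell\ge i\}$. If the blocks were nested along the singular directions, $w_i-1$ of them would serve direction $i$.

\begin{theorem}[Flag Criterion]\label{thm:flag}
The blocks of a minimal network form a flag if and only if
\begin{equation}\label{eq:criterion}
s_i^{1/w_i}\ \ge\ s_j^{1/w_j}\qquad\text{whenever }w_i\ge w_j+2 .
\end{equation}
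Suppose that \eqref{eq:criterion} fails, and that no ratio $\log s_i/\log s_j$ with $i<j\le p$ is a ratio of two integers in $\{1,\dots,L+1\}$. Then the blocks of every minimal network computing $M$ are oblique.
Proof in Appendix~\ref{app:flag}.
\end{theorem}

For $L\ge2$ blocks of equal width $r$, the criterion reads
\begin{equation}
s_r\ge s_{r+1}^{L+1}.
\end{equation}
It always holds if $M$ expands at most $r$ directions. If $M$ expands more than $r$ directions, it fails at all large depths. In the oblique case the blocks have no common eigenbasis, so the network is not a sum of scalar chains. No nonlinearity is needed for this loss of alignment.

\subsection{What Replaces the Flag}

\begin{corollary}[Closed Form in Deep Networks]\label{cor:polygon}
Suppose that each width that occurs is used by more than $p^2/4$ blocks. In a minimal network with $p\ge1$, each block satisfies $F_{b-1}\subseteq S_\ell\subseteq F_b$ for some $b$ that depends only on $r_\ell$. For $i\le p$, the number $\log\gamma_i$ is the slope, over the $i$-th interval, of the least concave majorant of the points
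\[
\Big(\sum_{j\le k}w_j,\ \sum_{j\le k}\log s_j\Big),\qquad k=0,\dots,p .
\]
For $p<i\le q$ we have $\gamma_i=s_i$. Moreover,
$\cR(M)=\sum_{i\le p}(w_i\gamma_i-w_i+1)+\sum_{i>p}s_i$.
Proof in Appendix~\ref{app:flag}.
\end{corollary}

Thus a coarser flag survives, with steps at the corners of this polygon. Along an edge of the polygon, the singular values of the embedding coincide exactly, even if those of $M$ are distinct. Oblique angles occur inside these repeated eigenspaces.

\paragraph{The price of a shared basis.}
Imposing a flag can be expensive. If all blocks have width $r$ and write into one $r$-dimensional subspace, then $\rank(M-UE)\le r$. Hence $N\ge\|UE\|_*\ge\sum_{i>r}s_i$ at every depth, where $\|\cdot\|_*$ is the nuclear norm. Without that constraint, we can give $n=\lfloor L/p\rfloor$ blocks to each expanding direction. Direction $i$ then costs $(n+1)s_i^{1/(n+1)}-n$, which tends to $1+\log s_i$.

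\subsection{ReLU Blocks}

Consider blocks $x\mapsto x+B_\ell\operatorname{ReLU}(C_\ell x+b_\ell)$ and an output bias, with no penalty on biases.

\begin{corollary}\label{cor:relu}
Among such networks that agree with $x\mapsto Mx$ on a nonempty bounded open set, the minimum of $N$ is $\cR(M)$. The weight matrices of the minimizers are exactly the minimal linear networks. In particular, Theorem~\ref{thm:flag} applies to them.
\end{corollary}

\begin{proof}
Given a linear network, successively large biases make all neurons active on the set, and the output bias cancels the resulting constant. Conversely, on some open subset the gates of a ReLU network are constant diagonal $0/1$ matrices $\Delta_\ell$. The linear network with weights $B_\ell\Delta_\ell$ and $\Delta_\ell C_\ell$ computes $M$. Its norm is strictly smaller unless no weight has changed.
\end{proof}

\section{Extension: Attention Head Subspaces}

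Xiao et al.\ also conjectured that attention heads trained with weight decay overlap more than random subspaces~\cite[Conjecture~6.2]{xiao}. Consider the reduced model of multi-head linear attention studied in~\cite{zhangicl}. Its prediction depends on the weights through
\[
M=\sum_hv_h\,W_Q^{(h)}W_K^{(h)\top},\qquad v_h\in\R,\quad W_Q^{(h)},W_K^{(h)}\in\R^{d\times d_k}.
\]

\begin{proposition}[Parallel Heads Are Orthogonal]\label{prop:heads}
For any $C^2$ loss of $M$, with weight decay on all of these parameters, every second-order critical point satisfies $W_Q^{(h)\top}W_Q^{(h')}=0$ for $h\ne h'$.
Proof in Appendix~\ref{app:heads}.
\end{proposition}

In this model the terminal overlap is zero for every dataset, whereas the random baseline is $d_k/d$. The proposition does not address softmax attention.

\section{Worked Examples}\label{sec:examples}

\paragraph{Two blocks of width one.}
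Let $q=2$ and $s_2>1$. If $s_1\ge s_2^3$, the blocks share a line. Otherwise take $\mu=\nu I$ with $\nu=(s_1s_2)^{1/4}$, and lines at angle $\psi$. Then $\det(T_2T_1)=\nu^2$ and $\|T_2T_1\|_F^2=2\nu^2+(\nu^2-1)^2\cos^2\psi$ on $V$. So $M$ has the required singular values exactly when
\begin{equation}
\cos\psi=\frac{s_1-s_2}{\nu(\nu^2-1)} .
\end{equation}
Here $\mathfrak n=0$, so the network is minimal, with $\cR(M)=4\nu-2$. By Theorem~\ref{thm:main}(3), all minimal networks have this angle. For $s=(32,8)$ we get $\cos\psi=0.4$ and cost $14$. Placing both blocks on the top direction costs about $15.52$, and giving one to each direction costs about $14.97$. Both of these decoupled networks are critical for $N$ under the constraint of computing $M$.

\paragraph{Two blocks of width two.}
Let $q=3$, with $s_1\ge s_2\ge s_3>1$ close together. Put both blocks on a line with eigenvalue $s_1^{1/3}$, and use the previous example on the orthogonal plane, with the larger eigenvalue $(s_2s_3)^{1/4}$. Then $\cN_0=0$, and $\cN_1,\cN_2$ are distinct lines, so the network is minimal. The \emph{weakest} direction of its embedding carries the \emph{largest} singular value of $M$. Some depth hypothesis is therefore needed in Corollary~\ref{cor:polygon}.

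\section{Discussion and Limitations}

Theorem~\ref{thm:main} says that training finds a best factorization of the map it learns. It does not say that this map minimizes $\phi+\lambda\cR$, which is a nonconvex function. The result on training is for linear blocks. For ReLU blocks we describe only minimal-norm representations of linear targets, and we do not treat normalization layers. The two-layer form of the blocks matters: with three or more layers, a block whose weights all vanish is invisible to the Hessian of the loss, and part (1) of the theorem fails.

\section{Conclusion}

In a linear residual network, weight decay nests the blocks exactly when the learned map has the spectral gaps~\eqref{eq:criterion}. The property shared by all minimal networks is transversality at the embedding flag. It is forced by second-order optimality, and it certifies that no other network computes the same map with smaller norm.

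\clearpage
\section*{Supplementary Information}
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}: Necessary Conditions}\label{app:necessary}

Call $\theta$ \emph{stable} if there is a matrix $\Gamma$ such that $\theta$ is critical for the Lagrangian $N-\langle\Gamma,M\rangle$, and the Hessian of the Lagrangian is positive semidefinite on $\ker dM$. At a stable point, $N$ has nonnegative second derivative along every smooth curve on which $M$ is constant.

A second-order critical point of $\cL$ is stable, with $\Gamma=-\nabla\phi(M)/\lambda$.

In a minimal network, $E$ vanishes on $\ker M$ and $\col U\subseteq\col M$, since otherwise projecting would lower the norm. We may therefore take the input and output spaces to be the row and column spaces of $M$. Then $c=d=q<D$ and $M$ is invertible, so variations of $E$ alone make $dM$ surjective. The first- and second-order Lagrange conditions show that the network is stable. The case $M=0$, where the minimal network is zero, is trivial.

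\subsection{Stable Networks Are Graded}

\begin{proposition}\label{prop:graded}
Every stable network is graded.
\end{proposition}

\begin{proof}
\textit{Step 1 (First-order equations).}
Put $X_\ell=T_\ell\cdots T_1E$ and $Y_\ell=UT_L\cdots T_{\ell+1}$, and define
\[
G_\ell=Y_\ell^\top\Gamma X_{\ell-1}^\top,\qquad \mu_\ell=Y_\ell^\top\Gamma X_\ell^\top .
\]
Criticality says that $E=Y_0^\top\Gamma$, $U=\Gamma X_L^\top$, $B_\ell=G_\ell C_\ell^\top$ and $C_\ell=B_\ell^\top G_\ell$. Hence $\mu_0=EE^\top$, $\mu_L=U^\top U$, and
\begin{equation}\label{eq:mu}
\mu_{\ell-1}=T_\ell^\top G_\ell=G_\ell+C_\ell^\top C_\ell,\qquad
\mu_\ell=G_\ell T_\ell^\top=G_\ell+B_\ell B_\ell^\top .
\end{equation}
By induction every $G_\ell$ is symmetric, so $\col G_\ell\subseteq\col X_{\ell-1}$. The columns of $B_\ell$ and $C_\ell^\top$ lie in $\col G_\ell$. A second induction shows that the columns of all $X_\ell$, $B_\ell$, $C_\ell^\top$, and of $U^\top$, lie in $V$.

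Since $\dim V\le\rank\Gamma<D$, there is a unit vector $e\perp V$. It satisfies $e^\top X_j=0$, $C_je=0$, $T_je=e$ and $Y_je=0$ for all $j$.

\textit{Step 2 (Positivity of $G_\ell$).}
Fix $\ell$ and $v\in\R^D$. Consider the direction $\delta$ whose nonzero components are
\[
\delta B_j=ev^\top B_j\quad(j\ge\ell),\qquad \delta C_j=C_jve^\top\quad(j>\ell),\qquad \delta U=Uve^\top .
\]
It lies in $\ker dM$. A nonzero second-order term of $M(\theta+t\delta)$ must write along $e$ in a block $j\ge\ell$, and read from $e$ in a later block or in the readout. Since $Y_kA_k=Y_{k-1}-Y_k$, the coefficient of $t^2$ is
\[
\sum_{j\ge\ell}\Big(U+\sum_{k>j}Y_kA_k\Big)vv^\top A_jX_{j-1}=\sum_{j\ge\ell}Y_jvv^\top A_jX_{j-1}.
\]
Its inner product with $\Gamma$ is $\sum_{j\ge\ell}v^\top G_jA_j^\top v=\sum_{j\ge\ell}|B_j^\top v|^2$. By~\eqref{eq:mu}, the Hessian of the Lagrangian in direction $\delta$ equals
\[
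|Uv|^2+\sum_{j>\ell}|C_jv|^2-\sum_{j\ge\ell}|B_j^\top v|^2=v^\top G_\ell v .
\]
Thus $G_\ell\succeq0$.

\textit{Step 3 (Form of the blocks).}
The first-order equations give $(G_\ell+I)(B_\ell-C_\ell^\top)=0$. So $C_\ell=B_\ell^\top$, $A_\ell\succeq0$ and $G_\ell A_\ell=A_\ell$. By~\eqref{eq:mu}, all $\mu_\ell$ equal $\mu$, and $\mu=G_\ell+A_\ell$. Therefore $\mu A_\ell=A_\ell+A_\ell^2$. It follows that $S_\ell$ is $\mu$-invariant, that $A_\ell=(\mu-I)P_{S_\ell}$, and that $S_\ell\subseteq V_+$.

Suppose that $\dim S_\ell<r_\ell$, and take a unit vector $u\in\ker B_\ell$. The direction $\delta B_\ell=vu^\top$, $\delta C_\ell=uv^\top$ lies in $\ker dM$, and its Hessian is $2|v|^2-2v^\top G_\ell v$. Hence $G_\ell\preceq I$. On $S_\ell^\perp$ we have $G_\ell=\mu$, so $S_\ell=V_+$.
\end{proof}

\subsection{Stable Networks Are Transversal}

\begin{lemma}[Triangular Rotation]\label{lem:rotation}
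Let $T$ be invertible on $V$ and preserve every $V_c$. Fix $a<b$. Choose orthonormal right singular vectors $e_j$ in $V_a$ and $e_i$ in $V_b$, with singular values $\sigma_j$ and $\sigma_i$. Let $\alpha\in\Hom(V_b,V_a)$ have $\alpha_{ji}=0$ whenever $\sigma_j=\sigma_i$. Then there is a smooth curve $T(t)=O(t)\,T\,O'(t)$, with $O(t),O'(t)$ orthogonal and equal to $I$ at $t=0$, such that:
\begin{enumerate}
\item $T(t)$ preserves $V_a$ and $V_a\oplus V_b$, and equals $T$ on the other $V_c$;
\item $\dot T(0)=T\alpha$;
\item $\log|\det(T(t)|_{V_a})|=\log|\det(T|_{V_a})|+\kappa t^2+O(t^3)$, where
\[
\kappa=\frac12\sum_{\alpha_{ji}\ne0}\frac{\sigma_j^2\alpha_{ji}^2}{\sigma_i^2-\sigma_j^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $V_a\oplus V_b$. After multiplying on the left by a block-diagonal orthogonal map, we may assume $T=\diag(\sigma)$. Define $\omega,\eta\in\Hom(V_b,V_a)$ by
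\[
\omega_{ji}=\frac{\sigma_j^2\alpha_{ji}}{\sigma_j^2-\sigma_i^2},\qquad \eta_{ji}=\frac{\sigma_i}{\sigma_j}\,\omega_{ji},
\]
with both entries zero when $\alpha_{ji}=0$. Put $\Omega=\omega-\omega^\top$. Let $T(t)$ be the upper triangular factor, with positive diagonal, in the QR decomposition of $Te^{t\Omega}$, listing $V_a$ first. This gives (1).

An entrywise check gives $T\Omega=(\eta-\eta^\top)T+T\alpha$. A matrix has only one decomposition as (skew)$\cdot T$ plus upper triangular, so (2) follows.

Write $T_a,T_b$ for the two diagonal blocks of $T$. The Gram matrix of $Te^{t\Omega}$ on $V_a$ is
\[
T_a^2+t^2\Big(\omega T_b^2\omega^\top-\tfrac12\omega\omega^\top T_a^2-\tfrac12T_a^2\omega\omega^\top\Big)+O(t^3).
\]
Half its log-determinant has $t^2$-coefficient $\frac12\sum\omega_{ji}^2(\sigma_i^2-\sigma_j^2)/\sigma_j^2=\kappa$.
\end{proof}

\begin{proposition}\label{prop:transversal}
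Every stable network is transversal.
\end{proposition}

\begin{proof}
The network is graded, and we work on $V$. Suppose that $\alpha_1+\dots+\alpha_L=\alpha_0$ with $\alpha_\ell\in\cN_\ell$ not all zero. Each $K_\ell$ and each singular subspace of $M$ is the sum of its intersections with the $V_c$. Taking one component of the relation, we may therefore assume that all $\alpha_\ell$ lie in a single $\Hom(V_b,V_a)$ with $a<b$. At least one of $\alpha_1,\dots,\alpha_L$ is nonzero.

For $\ell\ge1$ put $\beta_\ell=X_{\ell-1}\alpha_\ell X_{\ell-1}^{-1}$. This map vanishes on $S_\ell^\perp$. It sends $V_b\cap S_\ell$, where $T_\ell=\nu_bI$ with $\nu_b>1$, into $V_a\cap S_\ell^\perp$, where $T_\ell=I$. Apply Lemma~\ref{lem:rotation} to $(T_\ell,\beta_\ell)$. We obtain curves $T_\ell(t)$ with $\kappa_\ell\ge0$, and $\kappa_\ell>0$ if $\alpha_\ell\ne0$. Apply it also to $(M,\alpha_0)$. By the definition of $\cN_0$, the resulting curve $M(t)$ has $\kappa_0\le0$. Hence $\kappa:=\sum_{\ell\ge1}\kappa_\ell-\kappa_0>0$.

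Define
\[
E(t)=\big(UT_L(t)\cdots T_1(t)\big)^{-1}M(t).
\]
At $t=0$, the derivative of $UT_L(t)\cdots T_1(t)E$ is $M\sum_{\ell\ge1}\alpha_\ell=M\alpha_0=\dot M(0)$. So $E(t)=\mu^{1/2}+t^2Z+O(t^3)$ for some $Z$.

The map $E(t)$ is block triangular, its determinant is constant, and it is unchanged outside $V_a\oplus V_b$. The log-determinant of its diagonal block on $V_a$ changes by $-\kappa t^2+O(t^3)$. That of its diagonal block on $V_b$ must then change by $\kappa t^2+O(t^3)$. Thus $\tr Z_{aa}=-\kappa\sqrt{\nu_a}$ and $\tr Z_{bb}=\kappa\sqrt{\nu_b}$, and
\begin{equation}\label{eq:descent}
\tfrac12\|E(t)\|_F^2=\tfrac12\|E\|_F^2-\kappa(\nu_a-\nu_b)t^2+O(t^3).
\end{equation}

It remains to turn $M(t)=UT_L(t)\cdots T_1(t)E(t)$ into a network computing $M$. Using $TO=O(O^\top TO)$, move all orthogonal factors of the $T_\ell(t)$ to the left and absorb them into $U$. Each block is replaced by an orthogonal conjugate, realized by rotating $B_\ell$ and $C_\ell^\top$. Absorb the inverses of the two orthogonal factors of $M(t)$ into the readout and the embedding. These operations preserve all norms. We obtain a smooth curve of networks through $\theta$, all computing $M$, along which $N$ changes as in~\eqref{eq:descent}. This contradicts stability.
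\end{proof}

\section{Proof of Theorem~\ref{thm:main}: The Global Certificate}\label{app:sufficient}

Fix a graded, transversal network $\theta$. Call block $\ell$ \emph{narrow} if $r_\ell<p$. For a narrow block, the map $R_\ell=C_\ell X_{\ell-1}:V\to\R^{r_\ell}$ is onto. Put
\[
\rho_{\ell,a}=\rank(R_\ell|_{F_a})=\dim(S_\ell\cap F_a).
\]
All other blocks have $S_\ell=V_+$. We write $\sigma_j(\cdot)$ for singular values in decreasing order, and complexify subspaces where needed.

\subsection{A Flag for Every Competitor}

\begin{lemma}\label{lem:move}
For any linear maps $R'_\ell:V_\C\to\C^{r_\ell}$, indexed by the narrow blocks, there is a flag $F'_\bullet$ in $V_\C$ with $\dim F'_a=\dim F_a$ such that, for all $\ell,a,t$,
\begin{equation}\label{eq:schubert}
\rank(R'_\ell|_{F'_a})\le\rho_{\ell,a},\qquad
\dim(F'_a\cap\Sigma_{\ge t})\ge\dim(F_a\cap\Sigma_{\ge t}).
\end{equation}
\end{lemma}

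\begin{proof}
Conditions~\eqref{eq:schubert} are Zariski closed in the pair $(R',F')$. The complex flag variety is projective, so the tuples $R'$ that admit a solution form a Zariski closed set. It suffices to show that this set contains a nonempty open set of real tuples, since such a set is Zariski dense.

Let $P\subseteq\mathrm{GL}(V)$ be the stabilizer of $F_\bullet$, and $Q$ the stabilizer of all the $\Sigma_{\ge t}$. Consider the map
\[
\big(g,(h_\ell,k_\ell)_\ell\big)\longmapsto(h_\ell R_\ell k_\ell g)_\ell,
\qquad g\in Q,\quad h_\ell\in\mathrm{GL}(r_\ell),\quad k_\ell\in P .
\]
Every tuple in its image satisfies~\eqref{eq:schubert} with $F'=g^{-1}F$. We show that its differential at the identity is onto.

Suppose that maps $\Xi_\ell:\R^{r_\ell}\to V$ annihilate the image of the differential:
\[
\sum_\ell\tr\big(\Xi_\ell(\dot h_\ell R_\ell+R_\ell\dot k_\ell+R_\ell\dot g)\big)=0
\qquad\text{for all }\dot h_\ell,\dot k_\ell,\dot g .
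\]
Put $\alpha_\ell=\Xi_\ell R_\ell$. Varying $\dot h_\ell$ gives $R_\ell\Xi_\ell=0$, so $\operatorname{im}\alpha_\ell\subseteq K_\ell\subseteq\ker\alpha_\ell$. Under the trace pairing, the annihilator of the block upper triangular matrices consists of the strictly block upper triangular ones. Varying $\dot k_\ell$ therefore gives $\alpha_\ell\in\mathfrak n$, so $\alpha_\ell\in\cN_\ell$. In the same way, varying $\dot g$ gives $\sum_\ell\alpha_\ell\in\cN_0$. By transversality every $\alpha_\ell$ vanishes. Since $R_\ell$ is onto, $\Xi_\ell=0$.
\end{proof}

\subsection{The Volume Bound}

\begin{proposition}\label{prop:bound}
Let $\theta'$ be any real or complex network with the same widths that computes $M$. Then $N(\theta')\ge N(\theta)$. If equality holds, then $E'$ and $U'$ have the singular values of $E$, and $A'_k$ has those of $A_\ell$ whenever $r_k=r_\ell$.
\end{proposition}

\begin{proof}
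Restrict the input to the row space $V_\C$ of $M$. All the maps $X'_\ell=T'_\ell\cdots T'_1E'$ are injective there. Apply Lemma~\ref{lem:move} to $R'_\ell=C'_\ell X'_{\ell-1}$. For an injective map $X$ on $V_\C$, let $\vol(X|_{F'_a})$ be the product of the singular values of its restriction. With $\nu_{m+1}=0$, define
\[
\Phi(X)=\sum_{a=1}^m(\nu_a-\nu_{a+1})\log\vol(X|_{F'_a}).
\]
All coefficients in this sum are positive.

\textit{Step 1 (Volume required).}
The space $F_a$ is spanned by singular vectors of $M$. By~\eqref{eq:schubert} and the min--max principle, $\sigma_j(M|_{F'_a})\ge\sigma_j(M|_{F_a})$ for every $j$. Summing by parts,
\begin{equation}\label{eq:required}
\Phi(M)\ge\sum_a\nu_a\log\det M_a=:\Phi_0 .
\end{equation}

\textit{Step 2 (Embedding and readout).}
A linear map multiplies $k$-dimensional volume by at most the product of its top $k$ singular values. We also use the tangent inequality
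\begin{equation}\label{eq:tangent}
\tau\log x\le x-\tau+\tau\log\tau\qquad(x,\tau>0),
\end{equation}
in which equality holds only for $x=\tau$. With $x=\sigma_i(E')^2$ and $\tau=\gamma_i$, these give
\[
\Phi(X'_0)\le\sum_{i\le q}\gamma_i\log\sigma_i(E')
\le\tfrac12\|E'\|_F^2-\tfrac12\tr\mu+\tfrac12\sum_{i\le q}\gamma_i\log\gamma_i .
\]
The same bound, with $U'$ in place of $E'$, holds for $\Phi(M)-\Phi(X'_L)$.

\textit{Step 3 (Blocks).}
Let $\tau_{\ell,1}\ge\tau_{\ell,2}\ge\cdots$ be the eigenvalues of $T_\ell$ on $S_\ell$. Suppose that block $\ell$ is narrow. On $W=X'_{\ell-1}F'_a$, the map $A'_\ell$ has rank at most $\rho_{\ell,a}$, by~\eqref{eq:schubert}. Weyl's inequality gives $\sigma_j(T'_\ell|_W)\le1+\sigma_j(A'_\ell|_W)$. So $T'_\ell$ multiplies volume on $W$ by at most $\prod_{j\le\rho_{\ell,a}}(1+\sigma_j(A'_\ell))$. Summing by parts,
\[
\Phi(X'_\ell)-\Phi(X'_{\ell-1})\le\sum_{j\le r_\ell}\tau_{\ell,j}\log\big(1+\sigma_j(A'_\ell)\big).
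\]
If the block is not narrow, the same argument without a rank condition gives the bound $\sum_{j\le q}\gamma_j\log(1+\sigma_j(A'_\ell))$. Here $\gamma_j=\tau_{\ell,j}$ for $j\le p$. For $j>p$ we have $\gamma_j\le1$, so the $j$-th term is at most $\sigma_j(A'_\ell)$, with equality only if that singular value is zero. In both cases~\eqref{eq:tangent} yields
\[
\Phi(X'_\ell)-\Phi(X'_{\ell-1})\le\|A'_\ell\|_*-\tr A_\ell+\sum_j\tau_{\ell,j}\log\tau_{\ell,j}.
\]

\textit{Step 4 (Summation).}
Since $\theta$ is graded,
\[
N(\theta)=\tr\mu+\sum_\ell\tr A_\ell,\qquad
\Phi_0=\sum_i\gamma_i\log\gamma_i+\sum_{\ell,j}\tau_{\ell,j}\log\tau_{\ell,j}.
\]
Also $\|A'_\ell\|_*\le\frac12(\|B'_\ell\|_F^2+\|C'_\ell\|_F^2)$. Adding Steps 2 and 3 gives $\Phi(M)\le N(\theta')-N(\theta)+\Phi_0$. Together with~\eqref{eq:required}, this proves $N(\theta')\ge N(\theta)$.

If $N(\theta')=N(\theta)$, every use of~\eqref{eq:tangent} is an equality and all remaining singular values vanish. So $E'$, $U'$ and $A'_\ell$ have the singular values of $E$, $U$ and $A_\ell$. Finally, Lemma~\ref{lem:move} applies to arbitrary tuples. We may therefore pair the blocks of $\theta'$ with those of $\theta$ by any bijection that preserves widths, and repeat the argument.
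\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Second-order critical points and minimal networks are stable. By Propositions~\ref{prop:graded} and~\ref{prop:transversal}, they are graded and transversal. By Proposition~\ref{prop:bound}, graded transversal networks are minimal. This proves (1) and (2). Part (3) is the equality case of Proposition~\ref{prop:bound}, including the choice $\theta'=\theta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:horn} (Representation Cost)}

We use Klyachko's theorem~\cite{klyachko}. For vectors $x_1,\dots,x_n\in\R^q$, there are complex $q\times q$ matrices with singular values $e^{x_1},\dots,e^{x_n}$ and product $I$ if and only if there are Hermitian matrices with spectra $x_1,\dots,x_n$ and sum $0$.

A minimal network satisfies $M=\mu T_L\cdots T_1$ on $V$. The theorem gives feasible $H_0,\dots,H_L$ with the spectra of $\log\mu,\log T_1,\dots,\log T_L$. Their objective value is $\cR(M)$.

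Conversely, take feasible $H_\ell$ and split $H_0$ into two equal halves. The theorem gives complex matrices $U',T'_\ell,E'$ with the singular values of $e^{H_0/2},e^{H_\ell},e^{H_0/2}$, whose product $U'T'_L\cdots T'_1E'$ has the singular values of $M$. Move unitary factors into $U'$ and $E'$, so that each $T'_\ell$ is positive definite and the product is $M$. Then $T'_\ell-I=B'_\ell B_\ell'^{\,*}$ for a matrix $B'_\ell$ with $r_\ell$ columns. This is a complex network whose norm $N$ equals the objective value. By Proposition~\ref{prop:bound}, that value is at least $\cR(M)$.\qed

\section{Proofs for Subspace Alignment}\label{app:flag}

Write $d_a=\dim V_a$ and $r_{\ell,a}=\dim(S_\ell\cap V_a)$. We use A.~Horn's product inequality~\cite{bhatia}: the log-singular values of a product of invertible matrices are majorized by the sum of the decreasingly ordered log-singular values of its factors.

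\subsection{Proof of Theorem~\ref{thm:flag} (Flag Criterion)}

\paragraph{1. Diagonal networks.}
Suppose that the projectors of a graded network commute. They also commute with $\mu$, so there is a common orthonormal eigenbasis $e_1,\dots,e_q$ of $V$, with $V_+$ spanned by the first $p$ vectors. Put $\mu e_i=g_ie_i$ and $\Lambda_i=\{\ell:e_i\in S_\ell\}$. Then $M$ is diagonal, with entries $m_i=g_i^{1+|\Lambda_i|}$.

Each $\cN_\ell$ is spanned by matrix units. If $g_j>g_i$, the unit $e_je_i^\top$ lies in $\cN_\ell$ exactly when $\ell\in\Lambda_i\setminus\Lambda_j$, and in $\cN_0$ exactly when $m_j>m_i$. So transversality is equivalent to
\begin{equation}\label{eq:diagonal}
|\Lambda_i\setminus\Lambda_j|+\mathbf 1[m_j>m_i]\le1\qquad\text{whenever }g_j>g_i .
\end{equation}
This is automatic for $i>p$, since then $\Lambda_i$ is empty. Likewise~\eqref{eq:criterion} is automatic for $j>p$, since then $s_i^{1/w_i}\ge s_j^{1/w_i}\ge s_j^{1/w_j}$. We need only consider indices up to $p$.

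\paragraph{2. Necessity.}
Suppose that the blocks of a minimal network form a flag. Choose the basis so that $S_\ell$ is spanned by the first $\min(r_\ell,p)$ vectors. Then $m_i=g_i^{w_i}$ and $|\Lambda_i\setminus\Lambda_j|=\max(w_i-w_j,0)$.

Let $w_i>w_j$. If $g_i\ge g_j$, then $m_i>m_j$. If $g_i<g_j$, then~\eqref{eq:diagonal} gives $m_i\ge m_j$ and $w_i=w_j+1$. After reordering indices with equal $w$, we therefore have $m_i=s_i$. Moreover $w_i\ge w_j+2$ implies $g_i\ge g_j$, which is~\eqref{eq:criterion}.

\paragraph{3. Sufficiency.}
Assume~\eqref{eq:criterion}. Let $\theta$ be the nested diagonal network computing $M$ with $g_i=s_i^{1/w_i}$ for $i\le p$ and $g_i=s_i$ for $i>p$. If $g_j>g_i$ with $i\le p$, then $w_i-w_j\le1$. If this difference is $1$, then $i<j$ and $m_j\le m_i$. So~\eqref{eq:diagonal} holds, and $\theta$ is minimal.

Let $\theta'$ be any other minimal network computing $M$. By Theorem~\ref{thm:main}(3), it has the same $\nu_a$, $d_a$ and $r_{\ell,a}$. Because $\theta$ is nested, the product inequality shows that the log-singular values of $M'_a$ are majorized by those of $M_a$. Taken over all $a$, both collections are $\log s_1,\dots,\log s_q$. Comparing sums of squares shows that each majorization is an equality.

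Fix $a$ with $\nu_a>1$. The norm of $T'_L\cdots T'_1$ on $V'_a$ is now the product of the norms of its factors. Each factor is either the identity, or attains its norm only on $S'_\ell\cap V'_a$, where it is scalar. A top singular vector of the product therefore lies in every nonzero $S'_\ell\cap V'_a$. Its orthogonal complement is invariant under all factors, and equality in the product inequality persists there. By induction, the spaces $S'_\ell\cap V'_a$ form a chain.

If $r_\ell\le r_k$, then $r_{\ell,a}\le r_{k,a}$ for every $a$, because this holds in $\theta$. Hence $S'_\ell\subseteq S'_k$.

\paragraph{4. Obliqueness.}
Suppose that the condition on ratios holds and that a minimal network is not oblique. It is then diagonal, and $g_1,\dots,g_p$ are distinct. Take $i,j\le p$ with $g_j>g_i$ and $\Lambda_i\not\subseteq\Lambda_j$. By~\eqref{eq:diagonal}, $|\Lambda_i\setminus\Lambda_j|=1$ and $m_j\le m_i$. The last inequality forces $|\Lambda_j|\le|\Lambda_i|-1=|\Lambda_i\cap\Lambda_j|$, so $\Lambda_j\subseteq\Lambda_i$.

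Thus the sets $\Lambda_i$ form a chain. Two incomparable subspaces $S_\ell,S_k$ would give two incomparable sets $\Lambda_i,\Lambda_j$. So the blocks form a flag, and~\eqref{eq:criterion} holds.\qed

\subsection{Proof of Corollary~\ref{cor:polygon} (Closed Form)}

The component of $\cN_\ell$ in $\Hom(V_b,V_a)$ has dimension $(d_a-r_{\ell,a})\,r_{\ell,b}$. By Theorem~\ref{thm:main}(3), this number depends only on the width of the block. If it is positive, then $V_a,V_b\subseteq V_+$, so $d_ad_b\le p^2/4$. More than $p^2/4$ nonzero subspaces cannot be independent in $\Hom(V_b,V_a)$. Hence the number is always zero. That is, $r_{\ell,b}>0$ implies $F_{b-1}\subseteq S_\ell$. Taking the largest such $b$ proves the first claim.

For $a<b$, each $T_\ell$ is now either the identity on $V_b$ or equal to $\nu_aI$ on $V_a$. In both cases its singular values on $V_a$ are at least those on $V_b$. The same is then true of $M$. So $M_a$ has the singular values $s_i$ with $i$ in the interval $I_a=\{i:\gamma_i=\nu_a\}$.

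If $\nu_a\le1$, then $s_i=\gamma_i$ on $I_a$. If $\nu_a>1$, then $r_{\ell,a}=\#\{i\in I_a:i\le r_\ell\}$. The product inequality shows that every initial sum of $(\log s_i)_{i\in I_a}$ is at most the corresponding sum of $(w_i\log\nu_a)_{i\in I_a}$, with equality for the full sum. The polygon with slopes $\log\gamma_i$ is therefore concave, lies above the given points, and passes through them at its corners and endpoints. It is their least concave majorant. The formula for $\cR(M)$ follows from $N=\tr\mu+\sum_\ell\tr A_\ell$.\qed

\section{Proof of Proposition~\ref{prop:heads} (Parallel Heads Are Orthogonal)}\label{app:heads}

In this appendix write $Q_h=W_Q^{(h)}$, $K_h=W_K^{(h)}$ and $\Gamma=-\nabla\phi(M)/\lambda$. Criticality gives
\[
Q_h=v_h\Gamma K_h,\qquad K_h=v_h\Gamma^\top Q_h,\qquad v_h=\tr(Q_h^\top\Gamma K_h).
\]
Hence $\|Q_h\|_F^2=\|K_h\|_F^2=v_h^2$, and $\Gamma\Gamma^\top Q_h=v_h^{-2}Q_h$ for every nonzero head. Heads with different $|v_h|$ lie in different eigenspaces, so they are orthogonal.

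Suppose that $|v_1|=|v_2|=v>0$. Changing the signs of pairs $(v_h,K_h)$, we may assume $v_1=v_2=v$. Suppose that a column of $Q_1$ is not orthogonal to a column of $Q_2$. Mix these two columns by a plane rotation of angle $t$, and mix the corresponding columns of $K_1,K_2$ by the same rotation. This preserves $M$. The matrices $[Q_1\ Q_2]$ and $[K_1\ K_2]$ have the same Gram matrix. So the squared query and key norms become $v^2+\varepsilon(t)$ in the first head and $v^2-\varepsilon(t)$ in the second, where $\varepsilon(0)=0$ and $\dot\varepsilon(0)\ne0$.

Now rescale the three factors of each head to equal norm, without changing their product. The two heads contribute
\[
\tfrac32v^{2/3}\Big[(v^2+\varepsilon(t))^{2/3}+(v^2-\varepsilon(t))^{2/3}\Big]
\]
to $N$. Its second derivative at $t=0$ is negative, while $M$ is constant along the curve. This contradicts second-order criticality.\qed

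\end{document}
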